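\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\p}{\partial}
\newcommand{\ex}{\mathrm e}
\newcommand{\ed}{\mathrm d}
\newcommand{\nnn}{\mathbf n}
\newcommand{\mmm}{\mathbf m}
\newcommand{\BB}{\mathcal B}
\newcommand{\EE}{\mathcal E}
\newcommand{\FF}{\mathcal F}
\newcommand{\KK}{\mathcal K}
\newcommand{\LL}{\mathcal L}
\newcommand{\OO}{\mathcal O}
\newcommand{\PP}{\mathcal P}
\newcommand{\sS}{\mathcal S}
\newcommand{\WW}{\mathcal W}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\sE}{\mathsf E}
\newcommand{\sD}{\mathsf D}
\newcommand{\sW}{\mathsf W}
\newcommand{\sF}{\mathsf F}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\adv}[1]{\langle #1\cdot\nabla\rangle}
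\newcommand{\step}[2]{\par\smallskip\noindent Step~#1: \emph{#2.}}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Boundary stabilization uniformly in the viscosity]
{Feedback boundary stabilization of thin wall layers uniformly in the viscosity, and a controlled inviscid limit for 3D Navier--Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Navier--Stokes trajectories in a smooth bounded domain that consist of a smooth outer flow and a wall layer with thickness of the order of the viscosity $\nu$. The layer may be nonstationary and of any fixed amplitude. If the outer flow carries all particles away from the domain in a uniform time, then $O(\nu^{-2})$ actuators, spread over the whole boundary, stabilize the system locally to the trajectory at any prescribed rate, with a transient bound independent of $\nu$. For the linearized system the order $\nu^{-2}$ cannot be lowered in this class, and uniform decay is impossible if particles stay inside for arbitrarily long times.

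For an arbitrary outer flow the feedback still removes the fast instabilities of the layer. We deduce that every smooth solution of the unforced Euler equations whose initial velocity vanishes on the wall is the limit, in the energy norm, of Navier--Stokes solutions with the same initial velocity, no body force, and boundary values that tend to zero uniformly.
\end{abstract}

\maketitle

{\footnotesize\tableofcontents}

\section{Introduction}

Let $\Omega\subset\R^3$ be a bounded connected domain with $C^\infty$ boundary $\Gamma$ and outward unit normal $\nnn$. We consider the Navier--Stokes system with viscosity $\nu\in(0,1]$,
\begin{equation}\label{NS}
\p_tu+\adv uu-\nu\Delta u+\nabla p+h=0,\quad\diver u=0,\quad u|_\Gamma=\gamma+\zeta,\quad u(0)=u_0,
\end{equation}
where $h$ and $\gamma$ are given and $\zeta$ is a control. Given a solution $\hat u$ with $\zeta=0$, we look for a finite-dimensional feedback $\zeta$ under which $u$ approaches $\hat u$.

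For stationary $\hat u$ this problem is treated in \cite{Fur,Ray,Bad,BT}. For nonstationary $\hat u$ it was solved by Barbu, Rodrigues and Shirikyan \cite{BRS} with internal controls, and by Rodrigues \cite{Rod} with controls on an open part of $\Gamma$. These results concern a fixed viscosity. So do the recent results on the dependence on the decay rate \cite{XXZ}, on channel flow \cite{Krs}, and on global controllability \cite{HLZ}. In \cite[Section~4.4.1]{Rod} it is suggested that, in three dimensions, a number of internal actuators of order $\nu^{-3}$ should suffice, and the corresponding question is asked for boundary actuators. For localized actuators, the bounds obtained for scalar equations in \cite{KR,PR} are exponential.

The flows that one wishes to control have small viscosity and thin layers at the wall. It is therefore natural to ask whether the theorem in \cite{Rod} has a version that survives the limit $\nu\to0$, and how many actuators it takes. We answer both questions for layers with thickness of order $\nu$, which is the thickness produced by suction through the wall, and for controls acting on the whole boundary.

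By an \emph{outer flow} we mean a smooth field $U\colon[0,+\infty)\times\R^3\to\R^3$, bounded together with all its derivatives, with $\diver U=0$ in $\Omega$. No boundary condition is imposed on $U$. We put
\[
\mu\coloneqq\sup_{t\ge0,\;x\in\Omega}|\nabla U|,\qquad d(x)\coloneqq\dist(x,\Gamma),\qquad\rho_\nu\coloneqq(1+d/\nu)^{-3}.
\]
For $R>0$, let $\WW_\nu(U,R)$ be the set of measurable fields $\hat u$ on $(0,+\infty)\times\Omega$ that are Lipschitz and divergence free in $x$ and satisfy
\begin{equation}\label{class}
|\hat u-U|\le R(\nu+\rho_\nu),\qquad|\nabla(\hat u-U)|\le R(\nu+\nu^{-1}\rho_\nu).
\end{equation}
The amplitude $R$ is arbitrary, and no regularity in time is assumed. Without control, perturbations of such a flow may grow on the time scale $\nu$.

We say that $U$ \emph{flushes} $\Omega$ if there are $T_0,\epsilon_0>0$ such that every solution of $\dot x=U(t,x)$ reaches a distance at least $\epsilon_0$ from $\Omega$ in every closed time interval of length $T_0$. For stationary $U$, by compactness, this just means that the time a particle can stay in $\overline\Omega$ is bounded.

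Let $\|v\|_\nu^2\coloneqq\int_\Omega(|v|^2+\nu^2|\nabla v|^2)\,\ed x$. Our main result is the following; the exact statements are Theorems~\ref{T:feed}, \ref{T:dim}, \ref{T:trap} and~\ref{T:nonlin}.

\medskip\noindent{\sc Main Theorem:} {\it Let $U$ be an outer flow and $R>0$.
\begin{itemize}
\item[\rm(a)] Suppose that $U$ flushes $\Omega$, and let $\lambda>0$. There are positive constants $C,c,\nu_0$, depending only on $(\Omega,U,R,\lambda)$, and for each $\nu\le\nu_0$ a space $\EE_\nu\subset C^\infty(\Gamma,\R^3)$ with $\dim\EE_\nu\le C\nu^{-2}$, with the following property. For every solution $\hat u\in\WW_\nu(U,R)$ of \eqref{NS} with $\zeta=0$ there is a linear dynamic feedback with values in $\EE_\nu$ such that
\[
\|u(t)-\hat u(t)\|_\nu\le C\ex^{-\lambda t}\|u_0-\hat u(0)\|_\nu,\qquad t\ge0,
\]
whenever $u_0-\hat u(0)$ is divergence free, vanishes on $\Gamma$, and $\|u_0-\hat u(0)\|_\nu\le c\nu^{3/2}$.
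\item[\rm(b)] For any $U$, the same holds for every $\lambda<-\mu$ on every bounded interval $[0,T]$, with $c$ depending also on $T$.
\item[\rm(c)] For the linearized system and large $R$, a bound independent of $\nu$ on all of $\WW_\nu(U,R)$ requires a number of actuators of order at least $\nu^{-2}$. If particles of $U$ stay in $\Omega$ for arbitrarily long times, then no boundary control gives exponential decay for the linearized system uniformly in $\nu$ and in the initial time.
\end{itemize}}

Part (b) says that, under feedback, perturbations grow no faster than the strain of the outer flow allows. This has a consequence for the inviscid limit. It is a classical problem whether solutions with $u|_\Gamma=0$ converge to a smooth solution of the Euler equations
\begin{equation}\label{Euler}
\p_tu^E+\adv{u^E}u^E+\nabla p^E=0,\qquad\diver u^E=0,\qquad u^E\cdot\nnn|_\Gamma=0;
\end{equation}
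see \cite{Kato} and the survey \cite{MM}. We show that convergence holds after a uniformly small change of the boundary condition.

\begin{theorem}\label{T:inviscid}
Let $u^E\in C^\infty([0,T]\times\overline\Omega,\R^3)$ solve \eqref{Euler}, and let $u_0\coloneqq u^E(0)$ vanish on $\Gamma$. For all small $\nu$ there is a Lipschitz function $\zeta^\nu\colon[0,T]\times\Gamma\to\R^3$ such that \eqref{NS}, with $h=0$, $\gamma=0$ and $\zeta=\zeta^\nu$, has a strong solution $u^\nu$ on $[0,T]$, and as $\nu\to0$
\[
\|\zeta^\nu\|_{C^\alpha([0,T]\times\Gamma)}\to0\quad\text{for all }\alpha\in[0,1),
\]
\[
\sup_{[0,T]}\|u^\nu-u^E\|_{L^2(\Omega)}\to0,\qquad\nu\int_0^T\|\nabla u^\nu\|_{L^2(\Omega)}^2\,\ed t\to0.
\]
\end{theorem}

No analyticity, symmetry, smallness or spectral stability is assumed. In particular, for such flows, neither a failure of the inviscid limit nor anomalous dissipation can persist under all uniformly small perturbations of the wall velocity.

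The control in Theorem~\ref{T:inviscid} consists of weak suction, reinjection near stagnation points, and a much smaller feedback term. Preventing separation by suction is Prandtl's idea \cite{Pra}. The inviscid limit with suction is studied in \cite{TW,GHT,MWW}. The energy method absorbs the layer by Hardy's inequality, which requires the slip velocity to be small compared with the suction. The bounds for weak solutions in \cite{YMMV} also depend on the ratio of slip to suction. For compressible flows, layers of large amplitude are treated in \cite{GMWZ} under a spectral stability hypothesis. In our setting the ratio of slip to suction tends to infinity, and the suction profile is then unstable according to the classical computations \cite{Hoc}. This is why we use feedback.

We follow the plan of \cite{BRS,Rod}: a truncated observability inequality, a linear-quadratic problem for an extended system (cf.~\cite{Bad}), and a fixed point argument. The new ingredient is a truncated observability inequality whose constant does not depend on $\nu$. We obtain it without any global Carleman estimate. Unique continuation for the viscous system is used only in space-time cells of size $\nu$ attached to the wall, where the Reynolds number is bounded. In the interior we use transport by the outer flow, together with a uniqueness theorem for the adjoint linearized Euler system around an arbitrary, possibly rotational, flushing flow. Flushing is the basis of the return method for the Euler equations \cite{Cor,Gla}, and of uniform controllability for scalar transport-diffusion equations \cite{CG,GL}.

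The results have the following limitations. The control has normal and tangential components and, unlike that in \cite{Rod}, is not confined to a fixed part of $\Gamma$. Layers of thickness $\sqrt\nu$ are not covered. As in \cite{Rod}, the feedback depends on the whole trajectory $\hat u$. The constants come from compactness arguments, so Theorem~\ref{T:inviscid} contains no rate, and it does not settle the case $\zeta=0$.

Section~\ref{S:prelim} introduces the norms and the actuators. Sections~\ref{S:exist} and~\ref{S:feed} deal with the Oseen--Stokes system, first with open-loop controls and then with feedback and its optimality. Section~\ref{S:nonlin} treats the nonlinear system, and Section~\ref{S:inv} the inviscid limit. Two uniqueness lemmas are proven in the Appendix.

\medskip\noindent{\bf Notation.}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, and $\R_s\coloneqq(s,+\infty)$. The spaces $H$ and $V$ are the closures in $L^2$ and $H^1$ of the divergence free fields in $C_c^\infty(\Omega,\R^3)$, and $\Pi$ is the orthogonal projection onto $H$. With $(\nabla u)_{ij}=\p_ju_i$, we set
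\[
\BB(u)v\coloneqq\adv uv+\adv vu,\qquad\BB^*(u)q\coloneqq-\adv uq+(\nabla u)^\top q.
\]
A \emph{strong} solution lies in $L^2(I,H^2)\cap H^1(I,L^2)$ for bounded time intervals $I$. A \emph{weak} solution of a linear system is divergence free, lies in $L^2(I,H^1)\cap C(\overline I,L^2)$, and satisfies the equation when tested against $V$. The ball in $\R^3$ with centre $0$ and radius $r$ is $B_r$. Constants $C$ may depend on $(\Omega,U,R,\lambda)$, but never on $\nu$, on $\hat u\in\WW_\nu(U,R)$, or on the initial time.

\section{Preliminaries}\label{S:prelim}

We fix $U$, $R$ and $\lambda\in\R$, and take $\hat u\in\WW_\nu(U,R)$. We call $\lambda$ \emph{admissible} if $\lambda<-\mu$ or if $U$ flushes $\Omega$.

\subsection{Weighted norms and energy estimates}
Put $\omega_\nu\coloneqq1+\nu^{-1}\rho_\nu\le2/\nu$ and
\[
[v]^2\coloneqq\nu^{-1}\!\int_\Omega\rho_\nu|v|^2,\qquad\|v\|_+^2\coloneqq\int_\Omega\omega_\nu|v|^2=\|v\|^2+[v]^2,\qquad\|f\|_-^2\coloneqq\int_\Omega\omega_\nu^{-1}|f|^2.
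\]
Then $\nu\|f\|^2\le2\|f\|_-^2$. The trace theorem on the level surfaces of $d$ near $\Gamma$ gives $[v]\le C\|v\|_{H^1}$. From \eqref{class} we get $|\hat u|\le C$, $|\nabla\hat u|\le C\omega_\nu$, and
\begin{equation}\label{layer}
|(q,\BB(\hat u-U)v)|\le C(\nu\|q\|+[q])\,\|v\|_{H^1}.
\end{equation}

Multiplying a solution of the Oseen--Stokes system by $\ex^{\lambda t}$ leads to the operators
\[
\LL\coloneqq-\nu\Delta+\BB(\hat u)-\lambda,\qquad\LL^*\coloneqq-\nu\Delta+\BB^*(\hat u)-\lambda.
\]
Let $w$, with values in $V$, solve $\p_tw+\LL w+\nabla p=f_1+f_2$ on an interval with initial point $s$. Testing with $w$ and with $-\nu^2\Pi\Delta w$, and using $\|w\|_{H^2}\le C\|\Pi\Delta w\|$, we obtain
\begin{align}
\sup\|w\|^2+\nu\!\int\|\nabla w\|^2&\le C\Bigl(\|w(s)\|^2+\int\bigl(\|w\|_+^2+\|f_1\|_-^2\bigr)+\Bigl(\int\|f_2\|\Bigr)^2\Bigr),\label{E1}\\
\nu^2\sup\|\nabla w\|^2+\nu^3\!\int\|w\|_{H^2}^2&\le C\Bigl(\nu^2\|\nabla w(s)\|^2+\int\bigl(\nu\|\nabla w\|^2+\|w\|_+^2+\nu\|f_1+f_2\|^2\bigr)\Bigr).\label{E2}
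\end{align}
Suprema and integrals are taken in time, and $C$ does not depend on the length of the interval. The same estimates hold, backward in time, for $-\p_t+\LL^*$.

\subsection{The control space}
Let $Q_1,Q_2,\dots$ enumerate the monomial vector fields on $\R^3$. Fix $\chi_*\in C^\infty(\R^3)$, positive in $B_{1/2}$ and zero elsewhere, and put $\phi_k\coloneqq\curl(\chi_*Q_k)$. Let $\{x_1,\dots,x_J\}$ be a maximal $\nu$-separated subset of $\Gamma$, so that $J\le C\nu^{-2}$. For an integer $m$, to be fixed independently of $\nu$, define
\[
\Phi_{0k}\coloneqq\curl Q_k,\qquad\Phi_{jk}(x)\coloneqq\nu^{-3/2}\phi_k\Bigl(\frac{x-x_j}\nu\Bigr),\qquad1\le j\le J,\quad1\le k\le m.
\]
Put $M\coloneqq m(J+1)$ and $\Phi\kappa\coloneqq\sum_{j,k}\kappa_{jk}\Phi_{jk}$ for $\kappa\in\R^M$. The control space is
\[
\EE_\nu\coloneqq\{\Phi\kappa|_\Gamma\mid\kappa\in\R^M\}.
\]
Its elements have zero flux, because $\diver\Phi\kappa=0$.

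Let $\Lambda$ be the diagonal matrix that multiplies $\kappa_{jk}$ by $1$ if $j=0$, and by $\nu^{-1/2}$ if $j\ge1$. The fields with different $j\ge1$ live in disjoint balls, on which $\omega_\nu$ is comparable with $\nu^{-1}$. Moreover $|\LL\Phi_{0k}|\le C_m\omega_\nu$ and $\int_\Omega\omega_\nu\le C$. Hence
\begin{equation}\label{act}
\begin{gathered}
\|\Phi\kappa\|_\nu+\|\Phi\Lambda\kappa\|_-\le C_m|\kappa|,\\
\nu^{1/2}\|\Phi\kappa\|_{H^1}+\nu^{3/2}\|\Phi\kappa\|_{H^2}+\|\LL\Phi\kappa\|_-\le C_m|\Lambda\kappa|.
\end{gathered}
\end{equation}
For $\kappa\in H^1(\R_s,\R^M)$ we use the norm
\[
|\kappa|_\KK^2\coloneqq\int_s^\infty\bigl(|\Lambda\kappa|^2+|\Lambda^{-1}\dot\kappa|^2\bigr)\,\ed t,
\]
and we denote by $\KK$ the space $H_0^1(\R_s,\R^M)$ with this norm.

\subsection{Compactness and unique continuation}
We use the following variant of the Aubin--Lions lemma.

\begin{lemma}\label{L:comp}
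Let $X\subset Y$ be Hilbert spaces with compact embedding, and let the functionals $l_1,l_2,\ldots\in X'$ separate the points of $X$. Let $I$ be a bounded interval and let $(f_n)$ be bounded in $L^2(I,X)$. If $\limsup_n\|l_i(f_n)\|_{H^1(I)}<\infty$ for every $i$, then a subsequence of $(f_n)$ converges in $L^2(I,Y)$.
\end{lemma}

\begin{proof}
For each $\epsilon>0$ there is $N$ such that $\|f\|_Y\le\epsilon\|f\|_X+N\sum_{i\le N}|l_i(f)|$ on $X$. Otherwise, a sequence of counterexamples normalized in $Y$ would have a nonzero weak limit point in $X$ annihilated by all $l_i$. Apply this inequality to differences of terms of a subsequence along which every $l_i(f_n)$ converges in $L^2(I)$.
\end{proof}

The next two lemmas are proven in the Appendix. The first is a pressure-free form of unique continuation for the Stokes system (cf.~\cite{FL}).

\begin{lemma}\label{L:ucS}
Let $D\subset\R^3$ be open and connected, and let $q,\xi$ be vector functions on $(0,1)\times D$. Suppose that $\p_t\xi$ and all spatial derivatives of $q$ and $\xi$ of order at most two are locally square integrable, and that
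\begin{equation}\label{ineqS}
|\p_t\xi+\Delta\xi|+|\Delta q|\le C(|\nabla\xi|+|\nabla q|).
\end{equation}
If $q$ and $\xi$ vanish in $(0,1)\times D_0$ for a nonempty open set $D_0\subset D$, then they vanish identically.
\end{lemma}

\begin{lemma}\label{L:ucE}
Let $I$ be a bounded open interval, and let $\bar U$ be a smooth field on $I\times\R^3$, bounded with all its derivatives. Suppose that no integral curve of $\bar U$ stays in $\overline\Omega$ throughout $I$. Let $q,f\in L^2(I\times\R^3,\R^3)$ and $\pi\in L^2(I,H^1(\R^3))$ satisfy
\[
|\p_tq+\adv{\bar U}q|\le C(|q|+|\nabla\pi|),\qquad\Delta\pi=\diver f,\qquad|f|\le C|q|.
\]
If $q$ and $\nabla\pi$ vanish outside $I\times\overline\Omega$, then $q=0$.
\end{lemma}

\section{The Oseen--Stokes system: existence of a uniformly stabilizing control}\label{S:exist}

We write the velocity as $v=w+\Phi\kappa$ with $w(t)\in V$, so that $v|_\Gamma\in\EE_\nu$. After multiplication by $\ex^{\lambda(t-s)}$, the linearized system becomes
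\begin{equation}\label{sysw}
\p_tw+\LL w+\nabla p=-\Phi\dot\kappa-\LL\Phi\kappa,\qquad(w,\kappa)(s)=(w_0,\kappa_0).
\end{equation}
This section is devoted to the following result.

\begin{theorem}\label{T:exist}
Let $\lambda$ be admissible. There are $m$, $\nu_0$ and $C$ such that, for all $\nu\le\nu_0$, $\hat u\in\WW_\nu(U,R)$, $s\ge0$ and $(w_0,\kappa_0)\in H\times\R^M$, system \eqref{sysw} has a solution $(w,\kappa)$ with
\begin{equation}\label{cost}
\mathcal J_s\coloneqq\int_s^\infty\|w\|_+^2\,\ed t+|\kappa|_\KK^2\le C(\|w_0\|^2+|\kappa_0|^2).
\end{equation}
\end{theorem}

\subsection{Auxiliary results}
In this subsection the constants $C$ do not depend on $m$. Let $G\in L^2(\R_s\times\Omega,\R^3)$ vanish for large $t$. Let $q$ be the strong solution, vanishing for large $t$, of
\begin{equation}\label{adj}
-\p_tq+\LL^*q+\nabla\pi=G,\qquad\diver q=0,\qquad q|_\Gamma=0.
\end{equation}
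We introduce the time integrals
\[
\sE\coloneqq\!\int\!\|q\|^2,\quad\sD\coloneqq\nu\!\int\!\|\nabla q\|^2,\quad\sW\coloneqq\!\int\![q]^2,\quad\sZ\coloneqq\!\int\!\|q\|_{(H^1(\Omega))'}^2,\quad\sF\coloneqq\!\int\!\|G\|_-^2.
\]
They are taken over $\R_s$, or over an interval $I$ when they carry the subscript $I$. The observation is
\[
\sS(q,\Theta)\coloneqq\int_s^\infty(q,\p_t\Theta+\LL\Theta)\,\ed t,\qquad\OO\coloneqq\sup\{\sS(q,\Phi\kappa)\mid\kappa\in\KK,\ |\kappa|_\KK\le1\}.
\]
Up to the term $\int(G,\Phi\kappa)\,\ed t$, the number $\sS(q,\Phi\kappa)$ is the pairing of the wall stress $\nu\p_\nnn q-\pi\nnn$ with the control. The form above has the advantage that the pressure does not appear.

Let $\OO_{j,I}$ be the same supremum, restricted to those $\kappa\in H_0^1(I,\R^M)$ whose only nonzero components are $\kappa_{j1},\dots,\kappa_{jm}$. For different $j$, or for disjoint intervals, these subspaces of $\KK$ are orthogonal. Hence, for any family of disjoint intervals,
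\begin{equation}\label{Bessel}
\sum_{j,I}\OO_{j,I}^2\le\OO^2.
\end{equation}

The first lemma says that the small actuators observe the layer, up to an arbitrarily small fraction of the dissipation.

\begin{lemma}\label{L:wall}
For every $\delta>0$ there are $m_\delta$ and $C_\delta$ such that, if $m\ge m_\delta$ and $\nu\le1/m_\delta$, then
\[
\sW\le\delta\sD+C_\delta(\sF+\OO^2).
\]
\end{lemma}

\begin{proof}
The proof has three steps.

\step1{reduction to one cell}
We claim that for all $\ell\ge1$ and $\epsilon>0$ there is $n$ with the following property. If $m\ge n$, $\nu\le1/n$, $j\ge1$, $I=(t_0,t_0+\nu)\subset\R_s$ and $\mathcal Q\coloneqq I\times(\Omega\cap(x_j+B_{\ell\nu}))$, then
\begin{equation}\label{cell}
\nu^{-1}\!\int_{\mathcal Q}|q|^2\le\epsilon\nu\!\int_{\mathcal Q}|\nabla q|^2+n\Bigl(\nu\!\int_{\mathcal Q}|G|^2+\OO_{j,I}^2\Bigr).
\end{equation}

This implies the lemma. Where $d\ge L\nu$ we have $\nu^{-1}\rho_\nu\le L^{-1}\nu d^{-2}$. By Hardy's inequality this region contributes at most $CL^{-1}\sD$ to $\sW$, and we fix $L$ with $CL^{-1}\le\delta/2$. The region $d<L\nu$ is covered by the balls $x_j+B_{\ell\nu}$ with $\ell=L+1$, and each point lies in at most $(2\ell+1)^3$ of them. Take $\epsilon=\frac\delta2(2\ell+1)^{-3}$, sum \eqref{cell} over $j$ and over consecutive intervals $I$, and use \eqref{Bessel}.

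\step2{compactness}
Suppose that the claim fails for every $n$. Rescale the $n$th counterexample by setting
\[
(q_n,u_n,G_n)(t,y)\coloneqq(\nu^{3/2}q,\ \hat u,\ \nu^{5/2}G)(t_0+\nu t,\,x_j+\nu y).
\]
Then $q_n$ solves \eqref{adj} in $\Omega_n\coloneqq\nu^{-1}(\Omega-x_j)$, with viscosity $1$ and with $(u_n,\nu\lambda,G_n)$ in place of $(\hat u,\lambda,G)$. We have $|u_n|+|\nabla u_n|\le C$. Extend $q_n$ by zero outside $\Omega_n$; it remains divergence free and of class $H^1$ in $y$.

The three terms of \eqref{cell} containing integrals become the squared $L^2((0,1)\times B_\ell)$-norms of $q_n$, $\nabla q_n$ and $G_n$, with factors $1$, $\epsilon$ and $n$. We may therefore assume that $q_n$ has norm $1$, that $\nabla q_n$ is bounded, and that $G_n\to0$. The functional $\sS$ is invariant under this rescaling, and the function $\kappa_{jk}=\sigma((t-t_0)/\nu)$ has $\KK$-norm $\|\sigma\|_{H^1(0,1)}$. Since $\OO_{j,I}\to0$, it follows that
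\begin{equation}\label{test}
\int_0^1\!\!\int_{\Omega_n}q_n\cdot\bigl(\p_t\Theta-\Delta\Theta+\BB(u_n)\Theta\bigr)\longrightarrow0
\end{equation}
for $\Theta=\sigma(t)\phi_k(y)$, with any $\sigma\in C_c^\infty(0,1)$ and any $k$.

Along a subsequence, $\Omega_n$ converges to a half-space. Let $B^+$ be the open half of $B_\ell$ inside it, and $B^-$ the other open half. We may assume that $1_{\Omega_n}u_n$ and $1_{\Omega_n}\nabla u_n$ converge weakly-$*$ in $L^\infty((0,1)\times B_\ell)$ to $1_{B^+}u$ and $1_{B^+}\nabla u$, where $u$ is Lipschitz and divergence free in $y\in B^+$. By the equation, \eqref{test} also holds for $\Theta=\sigma\curl\psi$ with $\psi\in C_c^\infty(B^+,\R^3)$.

We apply Lemma~\ref{L:comp} with $Y=L^2(B_\ell)$ and with $X$ the space of divergence free fields in $H^1(B_\ell)$. As functionals we take the scalar products with a dense sequence in $C_c^\infty(B^-,\R^3)$ and with the curls of a dense sequence in $C_c^\infty(B^+,\R^3)$. They separate points. Indeed, a field in $X$ annihilated by all of them vanishes in $B^-$ and has zero curl almost everywhere in $B_\ell$, so it is harmonic, and hence zero. For large $n$, a functional of the first kind vanishes on $q_n$, and one of the second kind is bounded in $H^1(0,1)$ by the equation. Thus a subsequence of $(q_n)$ converges in $L^2((0,1)\times B_\ell)$. The limit $q\in L^2((0,1),X)$ has norm $1$ and vanishes in $B^-$.

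\step3{the limit vanishes}
Extend $u$ to $B_\ell$ by even reflection, and pass to the limit in \eqref{test}. If $\psi\in C_c^\infty(B_{1/2},\R^3)$, then $\psi/\chi_*$ is a limit of polynomials in $C^3(\overline{B_1})$, so $\curl\psi$ is a $C^2$ limit of combinations of the $\phi_k$. Since also $q\diver u=0$ almost everywhere, we obtain
\[
\curl\bigl(\p_tq+\Delta q+\adv uq-(\nabla u)^\top q\bigr)=0\quad\text{in }(0,1)\times D,\qquad D\coloneqq B^+\cup B_{1/2}.
\]
Put $\xi\coloneqq\curl q$. As $\curl((\nabla u)^\top q)=\sum_i\nabla q_i\times\nabla u_i$, we have
\[
\Bigl|\p_t\xi+\Delta\xi+\sum_i\p_i(u_i\xi)\Bigr|\le C|\nabla q|,\qquad\Delta q=-\curl\xi.
\]
Interior regularity for the heat equation gives first $\nabla\xi\in L^2_{\rm loc}$, and then $\p_t\xi,\nabla^2\xi\in L^2_{\rm loc}$. Elliptic regularity gives $\nabla^2q\in L^2_{\rm loc}$, and \eqref{ineqS} holds. The set $D$ is connected and $q$ vanishes in $B^-\cap B_{1/2}$. By Lemma~\ref{L:ucS}, $q$ vanishes also in $B^+$, which is a contradiction.
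\end{proof}

The next two lemmas deal with the interior of the domain.

\begin{lemma}\label{L:transport}
If $U$ flushes $\Omega$, then $\sE+\sD\le C(\sW+\sZ+\sF)$ for all small $\nu$.
\end{lemma}

\begin{proof}
\step1{a weight increasing along the flow}
Put $k\coloneqq2(\mu+|\lambda|+1)$. Take a smooth $\chi\colon\R^3\to[0,1]$ that vanishes on $\overline\Omega$ and equals $1$ at distance at least $\epsilon_0/2$ from $\Omega$. Let $X(r;t,x)$ be the integral curve of $U$ through $x$ at time $t$. Since $U$ is bounded and flushes $\Omega$, there is $c_0>0$ such that
\[
\int_t^r\chi(X(r';t,x))\,\ed r'\ge c_0(r-t)-C,\qquad r\ge t.
\]
Define
\[
g(t,x)\coloneqq\int_t^\infty\exp\Bigl(\int_t^r\bigl(k-N\chi(X(r';t,x))\bigr)\ed r'\Bigr)\ed r.
\]
The derivatives of $X$ grow at exponential rates that do not depend on $N$. So we can fix $N$ so large that $g$, $\nabla g$ and $\nabla^2g$ are bounded. Moreover $g\ge1/N$ and $\p_tg+U\cdot\nabla g=-1-(k-N\chi)g$. Thus $\varpi\coloneqq1/g$ is bounded above and away from zero, the derivatives $\p_t\varpi$, $\nabla\varpi$, $\nabla^2\varpi$ are bounded, and
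\[
\p_t\varpi+U\cdot\nabla\varpi\ge k\varpi\quad\text{in }\Omega.
\]

Multiplying \eqref{adj} by $\varpi q$ gives
\begin{multline*}
-\frac12\frac{\ed}{\ed t}\int_\Omega\varpi|q|^2+\nu\int_\Omega\varpi|\nabla q|^2+\frac12\int_\Omega(\p_t\varpi+\hat u\cdot\nabla\varpi-\nu\Delta\varpi)|q|^2\\
+\bigl(\adv q\hat u-\lambda q,\varpi q\bigr)=(G-\nabla\pi,\varpi q).
\end{multline*}
Replacing $\hat u$ by $U$ produces an error of at most $C(\nu\|q\|^2+[q]^2)$. Integrating over $\R_s$, we find for small $\nu$
\begin{equation}\label{weighted}
\sE+\sD\le C\Bigl(\sW+\sF+\int_s^\infty|(\nabla\pi,\varpi q)|\,\ed t\Bigr).
\end{equation}

\step2{the pressure}
Write $(1-\Pi)(\varpi q)=\nabla\theta$, where $\int_\Omega\theta=0$. Then $\Delta\theta=q\cdot\nabla\varpi$, $\p_\nnn\theta=0$, and $\|\nabla\theta\|^2=-(q,\theta\nabla\varpi)$. Therefore
\[
\|\nabla\theta\|_{H^1}\le C\|q\|,\qquad\|\nabla\theta\|\le C\|q\|_{(H^1(\Omega))'}.
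\]
Since $q$ and $\p_tq$ are orthogonal to gradients, \eqref{adj} yields
\[
(\nabla\pi,\varpi q)=(\nabla\pi,\nabla\theta)=(G,\nabla\theta)-\nu(\nabla q,\nabla^2\theta)+\nu\int_\Gamma\p_\nnn q\cdot\nabla\theta-(q,\BB(\hat u)\nabla\theta).
\]
We have $\BB(U)\nabla\theta=\nabla(U\cdot\nabla\theta)+(\curl U)\times\nabla\theta$, and the first term is orthogonal to $q$. Together with \eqref{layer}, this gives
\[
|(\nabla\pi,\varpi q)|\le C\|q\|\Bigl(\|G\|_-+\nu\|q\|_{H^1}+[q]+\|q\|_{(H^1(\Omega))'}+\nu\|\p_\nnn q\|_{L^2(\Gamma)}\Bigr).
\]

For the last term we use the inequality $|f'(0)|^2\le C\int_0^l(l|f''|^2+l^{-3}|f|^2)$ on normal segments of length $l=\eta\nu$, where $\eta\in(0,1)$. By \eqref{E2},
\[
\nu^2\!\int\|\p_\nnn q\|_{L^2(\Gamma)}^2\le C\eta\nu^3\!\int\|q\|_{H^2}^2+C\eta^{-3}\sW\le C\eta(\sE+\sD+\sF)+C\eta^{-3}\sW.
\]
Now \eqref{weighted} and Young's inequality give
\[
\sE+\sD\le C(\eta+\nu)(\sE+\sD)+C(\eta^{-3}\sW+\sZ+\sF).
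\]
It remains to fix a small $\eta$ and to take $\nu$ small.
\end{proof}

\begin{lemma}\label{L:low}
Suppose that $U$ flushes $\Omega$. For every $\delta>0$ there is $n$ such that, if $m\ge n$ and $\nu\le1/n$, then
\[
\sZ\le\delta\sE+n(\sW+\sF+\OO^2).
\]
\end{lemma}

\begin{proof}
By \eqref{Bessel} it suffices to prove $\sZ_I\le\delta\sE_I+n(\sW_I+\sF_I+\OO_{0,I}^2)$ for all intervals $I$ of length $T_0$. Suppose that this fails for every $n$, and translate the intervals to $I=(0,T_0)$. We obtain solutions $q_n$ with
\[
\sZ_I=1,\qquad\sE_I\le1/\delta,\qquad\nu+\sW_I+\sF_I+\OO_{0,I}\to0.
\]
Along a subsequence, the translates of $U$ converge locally, with all derivatives, to a field $\bar U$. Since $\epsilon_0>0$ is fixed, no integral curve of $\bar U$ stays in $\overline\Omega$ throughout $I$.

For divergence free $\theta\in C_c^\infty(\Omega,\R^3)$, the equation shows that $(q_n,\theta)$ is bounded in $H^1(I)$. By Lemma~\ref{L:comp}, a subsequence of $(q_n)$ converges weakly in $L^2(I,H)$ and strongly in $L^2(I,(H^1(\Omega))')$. Its limit $q$ is therefore nonzero.

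Take $\Theta=\sigma(t)\curl Q_k$ with $\sigma\in C_c^\infty(I)$. Then $\sS(q_n,\Theta)\to0$. By \eqref{layer} and $\sW_I\to0$, the layer does not contribute to the limit, so
\[
\int_I\bigl(q,\p_t\Theta+\BB(\bar U)\Theta-\lambda\Theta\bigr)\,\ed t=0.
\]
By polynomial approximation on $\overline\Omega$, the same holds for $\Theta=\sigma\curl\psi$ with any $\psi\in C_c^\infty(\R^3,\R^3)$.

Extend $q$ by zero. As $q(t)\in H$, the extension is divergence free in $\R^3$. Hence there is a distribution $\pi$, vanishing for large $|x|$, such that
\[
\p_tq+\adv{\bar U}q-(\nabla\bar U)^\top q+\lambda q=\nabla\pi\quad\text{in }I\times\R^3.
\]
Taking the divergence gives $\Delta\pi=\diver\bigl((\nabla\bar U-(\nabla\bar U)^\top)q\bigr)$. In particular $\pi\in L^2(I,H^1(\R^3))$. Lemma~\ref{L:ucE} now implies $q=0$, which is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{T:exist}}

\step1{the uniform observability inequality}
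For large $m$ and small $\nu$ we have, with $C$ independent of $m$,
\begin{equation}\label{interior}
\sE+\sD\le C(\sW+\sF+\OO^2).
\end{equation}
If $\lambda<-\mu$, this follows by testing \eqref{adj} with $q$, because
\[
(\LL^*q,q)\ge\nu\|\nabla q\|^2+(-\lambda-\mu-R\nu)\|q\|^2-R[q]^2.
\]
If $U$ flushes $\Omega$, it follows from Lemmas~\ref{L:transport} and~\ref{L:low}.

Apply Lemma~\ref{L:wall} with $\delta=1/(2C)$, where $C$ is the constant in \eqref{interior}, and fix $m$ and $\nu_0$ accordingly. Then $\sE+\sD+\sW$ is bounded by a multiple of $\sF+\OO^2$. With \eqref{E1} we conclude that
\begin{equation}\label{obs}
\|q(s)\|^2+\int_s^\infty\|q\|_+^2\,\ed t\le C(\sF+\OO^2).
\end{equation}

\step2{duality}
Put $\kappa^0(t)\coloneqq\ex^{-(t-s)\Lambda^2}\kappa_0$, so that $|\kappa^0|_\KK=|\kappa_0|$. Consider the linear functional
\[
\bigl(G,\ \sS(q,\Phi\,\cdot)\bigr)\longmapsto(w_0,q(s))-\sS(q,\Phi\kappa^0).
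\]
It is defined on a subspace of $L^2(\R_s\times\Omega,\omega_\nu^{-1})\times\KK'$. By \eqref{act} and \eqref{obs}, its norm is at most $C(\|w_0\|+|\kappa_0|)$. By the Hahn--Banach and Riesz theorems there is a pair $(\tilde w,\kappa^1)\in L^2(\R_s\times\Omega,\omega_\nu)\times\KK$, with norm obeying the same bound, such that for all $G$
\[
(w_0,q(s))-\sS(q,\Phi\kappa^0)=\int_s^\infty(\tilde w,G)\,\ed t+\sS(q,\Phi\kappa^1).
\]
Let $w$ solve \eqref{sysw} with $\kappa=\kappa^0+\kappa^1$. Testing with $q$ gives
\[
\int_s^\infty(w,G)\,\ed t=(w_0,q(s))-\sS(q,\Phi\kappa)=\int_s^\infty(\tilde w,G)\,\ed t.
\]
Hence $w=\tilde w$, and \eqref{cost} follows.\qed

\section{The Oseen--Stokes system: feedback control and its optimality}\label{S:feed}

\subsection{The extended system and the feedback rule}
From now on $m$ and $\nu_0$ are those of Theorem~\ref{T:exist}, so that $M\le C\nu^{-2}$. On an interval $(s,T)$, with $T\le+\infty$, we consider
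\begin{gather}
\p_tv+\BB(\hat u)v-\nu\Delta v+\nabla p=f,\qquad\diver v=0,\label{Oseen}\\
v|_\Gamma=\Phi\kappa|_\Gamma,\qquad\dot\kappa=\Lambda^2K(t)(v-\Phi\kappa,\kappa),\qquad(v,\kappa)(s)=(w_0+\Phi\kappa_0,\kappa_0).\label{loop}
\end{gather}
The factor $\Lambda^2$ means that the small actuators respond on the time scale $\nu$ of the layer. We use the norms
\begin{align*}
|(v,\kappa)|_\ZZ^2&\coloneqq\sup_{(s,T)}\ex^{2\lambda(t-s)}\bigl(\|v\|_\nu^2+|\kappa|^2\bigr)+\int_s^T\ex^{2\lambda(t-s)}\bigl(\nu\|v\|_{H^1}^2+\nu^3\|v\|_{H^2}^2\bigr)\,\ed t,\\
|f|_\FF&\coloneqq\int_s^T\ex^{\lambda(t-s)}\|f\|\,\ed t+\Bigl(\nu\int_s^T\ex^{2\lambda(t-s)}\|f\|^2\,\ed t\Bigr)^{1/2}.
\end{align*}

\begin{theorem}\label{T:feed}
Let $\lambda$ be admissible, $\nu\le\nu_0$ and $\hat u\in\WW_\nu(U,R)$. There are linear operators $K(t)\colon H\times\R^M\to\R^M$, weakly continuous in $t\ge0$ and of norm at most $C$, with the following properties for all $0\le s<T\le+\infty$.
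\begin{itemize}
\item[\rm(i)] If $w_0\in H$ and $f=0$, the weak solution of \eqref{Oseen}--\eqref{loop} satisfies
\[
\|v(t)\|+|\kappa(t)|\le C\ex^{-\lambda(t-s)}(\|w_0\|+|\kappa_0|).
\]
\item[\rm(ii)] If $w_0\in V$ and $|f|_\FF<\infty$, the solution is strong and
\[
|(v,\kappa)|_\ZZ\le C(\|w_0\|_\nu+|\kappa_0|+|f|_\FF).
\]
\end{itemize}
\end{theorem}

\begin{proof}
We use the following classical result \cite[Section~4]{Gib} (cf.~\cite[Section~4.3]{Rod}). Consider a linear system in a Hilbert space, given by a strongly continuous evolution operator and a bounded control operator $B$. Let the cost be $\int_s^\infty(|Nz|^2+|\varkappa|^2)\,\ed t$, where $z$ is the state, $\varkappa$ the control, and $N$ is bounded. Suppose that the minimal cost is at most $C|z(s)|^2$ for all $s$ and $z(s)$. Then it equals $(\mathcal R(s)z(s),z(s))$ for a weakly continuous family of self-adjoint operators $0\le\mathcal R(s)\le C$, and the optimal control is $\varkappa(t)=-B^*\mathcal R(t)z(t)$.

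In \eqref{sysw} take $z=(w,\kappa)\in H\times\R^M$ as the state, $\varkappa=\Lambda^{-1}\dot\kappa$ as the control, and $\mathcal J_s$ as the cost. Then $B\varkappa=(-\Pi\Phi\Lambda\varkappa,\Lambda\varkappa)$. For fixed $\nu$ the operators $B$ and $N$ are bounded, and the free system is a variational parabolic problem with bounded coefficients. Theorem~\ref{T:exist} gives $\mathcal R\le C$ with $C$ independent of $\nu$.

Write $\mathcal R=(\mathcal R_1,\mathcal R_2)$. The optimal control satisfies $\dot\kappa=\Lambda^2(\Phi^*\mathcal R_1-\mathcal R_2)z$. Removing the factor $\ex^{\lambda(t-s)}$, we obtain \eqref{loop} with
\[
K(t)(w,\kappa)\coloneqq\bigl(\Phi^*\mathcal R_1(t)-\mathcal R_2(t)\bigr)(w,\kappa)-\lambda\Lambda^{-2}\kappa.
\]
Its norm is bounded, by \eqref{act}.

To prove the estimates, extend $f$ by zero beyond $T$ and work again with the unknowns multiplied by $\ex^{\lambda(t-s)}$. Put $f_2\coloneqq\ex^{\lambda(t-s)}f$. Duhamel's formula for the closed loop and Minkowski's inequality give
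\[
\mathcal J_s^{1/2}\le C\Bigl(\|w_0\|+|\kappa_0|+\int_s^\infty\|f_2\|\,\ed t\Bigr).
\]
Since $\frac{\ed}{\ed t}|\kappa|^2=2\Lambda\kappa\cdot\Lambda^{-1}\dot\kappa$, we have $\sup|\kappa|^2\le|\kappa_0|^2+\mathcal J_s$. By \eqref{act}, the right-hand side $f_1$ of \eqref{sysw} satisfies $\int\|f_1\|_-^2\,\ed t\le C\mathcal J_s$. Now (i) follows from \eqref{E1} and \eqref{act}, and (ii) follows by using also \eqref{E2}.
\end{proof}

\subsection{Dimension of the controller}
The order $\nu^{-2}$ is necessary, whatever the shape of the actuators, even if we only ask for a bound on a finite time interval.

\begin{theorem}\label{T:dim}
For every outer flow $U$ there are $R>0$ and smooth fields $\hat u^\nu\in\WW_\nu(U,R)$, defined for small $\nu$, with the following property. For every $C_0>0$ there is $c>0$ such that, if $\nu\le c$ and $\EE\subset H^{1/2}(\Gamma,\R^3)$ is a space with $\dim\EE\le c\nu^{-2}$, then for some $v_0\in V$ every weak solution of \eqref{Oseen} with $\hat u=\hat u^\nu$, $f=0$, $v(0)=v_0$ and $v(t)|_\Gamma\in\EE$ satisfies
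\[
\sup_{[0,1]}\|v\|>C_0\|v_0\|.
\]
\end{theorem}

\begin{proof}
Choose coordinates in which $0\in\Gamma$ and the inward normal at $0$ is $e_3$. Put $U_0\coloneqq U(0,0)$.

\step1{an unstable shear layer in the half-space $y_3>0$}
Let $k=1/2$. Let $H_k$ be the space of complex fields $\ex^{iky_1}(v_1(y_3),0,v_3(y_3))$ that are square integrable in $y_3$, divergence free, and satisfy $v_3(0)=0$. Let $\Pi_k$ be the orthogonal projection onto $H_k$. For a Lipschitz profile $\mathcal U(y_3)$ with compact support, put
\[
S_0v\coloneqq-ik\Pi_k(\mathcal Uv),\qquad S_1v\coloneqq-\Pi_k(v_3\,\mathcal U'e_1).
\]
The operator $S_0$ is bounded and skew-adjoint. The operator $S_1$ is compact, because $v_3'=-ikv_1$. A number $-ikc$ with $c\notin\R$ is an eigenvalue of $S_0+S_1$ if Rayleigh's equation $(\mathcal U-c)(v_3''-k^2v_3)=\mathcal U''v_3$ has a nonzero solution in $H_0^1(0,\infty)$.

We use Rayleigh's broken-line profiles \cite{DR}. Let $\mathcal U$ be piecewise linear, with corners $(z_i)=(L,L+2,2L,2L+2)$, values $0,2,2,0$ there, and zero outside $[z_1,z_4]$. The jumps of $\mathcal U'$ are $(a_i)=(1,-1,-1,1)$. Using the Green function of $k^2-\p_3^2$, we see that Rayleigh's equation is solvable when $c$ is an eigenvalue of the matrix with entries
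\[
\mathcal U(z_i)\delta_{ij}+a_i\bigl(\ex^{-|z_i-z_j|/2}-\ex^{-(z_i+z_j)/2}\bigr).
\]
As $L\to\infty$ this matrix becomes block diagonal. The first block is $\bigl(\begin{smallmatrix}1&1/\ex\\-1/\ex&1\end{smallmatrix}\bigr)$, with eigenvalues $1\pm i/\ex$. So for large $L$ the operator $S_0+S_1$ has an eigenvalue with positive real part, and it is isolated because $S_1$ is compact. Rounding off the corners changes the operator little in norm, so we may take $\mathcal U$ smooth.

We add viscosity by a standard argument (cf.~\cite{ABC}). For $A>0$, the operator
\[
S_A'\coloneqq S_0+A^{-1}\Pi_k(\Delta-\adv{U_0}),
\]
with the no-slip condition, is maximal dissipative. As $A\to\infty$ it converges to $S_0$ on its dense domain. Hence its resolvent converges strongly, and $(\sigma-S_A')^{-1}S_1$ converges in norm, locally uniformly in $\re\sigma>0$. By the operator Rouch\'e theorem \cite{GS}, for a large fixed $A$ the operator $S_A'+S_1$ has an eigenvalue with positive real part. By the Fredholm alternative, so does its adjoint. Thus, for $u^*\coloneqq U_0+A\,\mathcal U(y_3)e_1$, we have
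\begin{equation}\label{eig}
\Delta q^*-\BB^*(u^*)q^*-\nabla\pi^*=\sigma q^*,\qquad\re\sigma>0.
\end{equation}
Here $q^*=\curl(\psi e_2)\ne0$, and $\psi,\pi^*$ are products of $\ex^{iky_1}$ with functions in $H^3(0,\infty)\cap H_0^2(0,\infty)$ and $H^1(0,\infty)$, respectively.

Let $\chi\in C_c^\infty(\R^3)$ equal $1$ near $0$. Put $q_n\coloneqq\curl(\chi(y/n)\psi e_2)$ and $\pi_n\coloneqq\chi(y/n)\pi^*$. The $L^2$-norm of $q_n$ is of order $n$, while the error in \eqref{eig} stays bounded in $L^2$. Given $\eta>0$, we fix $n$ so that the error is at most $\eta\|q_n\|_{L^2}$.

\step2{many copies on the wall}
Near $0$ we have $\Omega=\{x_3>g(x_1,x_2)\}$, with $g(0)=0$ and $\nabla g(0)=0$. The map $\mathcal X(y)\coloneqq y+g(y_1,y_2)e_3$ preserves volume, so the push-forward $\mathcal X_*$ preserves divergence free fields. Let $\chi_0$ be a cutoff supported in this chart and equal to $1$ near $0$, and define
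\[
\hat u^\nu\coloneqq U+\mathcal X_*\curl\Bigl(\nu A\chi_0(y)\int_{y_3/\nu}^\infty\mathcal U(z)\,\ed z\;e_2\Bigr).
\]
This field lies in $\WW_\nu(U,R)$ for some fixed $R$, and it does not depend on $\eta$. Near $0$ the curl equals $A\,\mathcal U(y_3/\nu)e_1$.

Let $r\in(0,1)$ be small. Translate $(q_n,\pi_n)(y/\nu)$ by horizontal vectors of length at most $r$, and transport the results by $\mathcal X$. In this way we get more than $c\nu^{-2}$ pairs $(q^j,\pi^j)$ with disjoint supports, where $c=c(n,r)>0$. For $t\le r$, the rescaled coefficients on each support differ from those in \eqref{eig} by $O(r+n\nu)$. Hence, if $r$ and $\nu$ are small, every linear combination $(q,\pi)$ of these pairs satisfies
\[
\bigl\|\nu\Delta q-\BB^*(\hat u^\nu)q-\nabla\pi-\nu^{-1}\sigma q\bigr\|\le2\eta\nu^{-1}\|q\|,\qquad0\le t\le r.
\]

\step3{an invisible combination}
If $\dim\EE\le c\nu^{-2}$, there is a combination with $q\ne0$ and $\int_\Gamma(\nu\p_\nnn q-\pi\nnn)\cdot\zeta=0$ for all $\zeta\in\EE$. For any solution with boundary values in $\EE$, the function $a(t)\coloneqq\int_\Omega v\cdot q$ then satisfies
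\[
|\nu\dot a-\sigma a|\le2\eta\|q\|\,\|v\|\quad\text{on }[0,r].
\]
Let $v_0$ be the real or the imaginary part of $q$, whichever has the larger norm. Then $|a(0)|\ge\|v_0\|\,\|q\|/\sqrt2$. If $\|v\|\le C_0\|v_0\|$ on $[0,r]$, integrating the derivative of $\ex^{-\sigma t/\nu}a$ gives
\[
\frac1{\sqrt2}\le C_0\Bigl(\ex^{-r\re\sigma/\nu}+\frac{2\eta}{\re\sigma}\Bigr).
\]
This is false if $\eta=\re\sigma/(4C_0)$ and $\nu$ is small.
\end{proof}

\subsection{The flushing condition}
The next result complements Theorem~\ref{T:feed}(i). We do not treat the borderline case in which particles stay for a long time near $\overline\Omega$, but not in $\Omega$.

\begin{theorem}\label{T:trap}
Suppose that integral curves of $U$ stay in $\Omega$ on arbitrarily long time intervals. Let $\nu_n\to0$ and $\hat u_n\in\WW_{\nu_n}(U,R)$. Then there are no constants $C_0,\lambda>0$ such that, for all $n$, $s\ge0$ and $v_0\in V$, system \eqref{Oseen} with $(\nu,\hat u,f)=(\nu_n,\hat u_n,0)$ has a weak solution, with any boundary values, satisfying $v(s)=v_0$ and $\|v(t)\|\le C_0\ex^{-\lambda(t-s)}\|v_0\|$ for $t\ge s$.
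\end{theorem}

\begin{proof}
We use short waves, as in \cite{FV,LH}. Suppose that such constants exist. Take a curve that stays in $\Omega$ on an interval $[s,T]$ with $C_0\ex^{-\lambda(T-s)}\le1/2$. Put $D_t\coloneqq\p_t+\adv U$. In a thin tube around the curve, solve
\[
D_t\varphi=0,\quad\varphi(s,x)=\xi_0\cdot x,\quad\xi\coloneqq\nabla\varphi,\qquad D_tb=(\nabla U)^\top b+\beta\xi,\quad b\cdot\xi=0.
\]
The scalar $\beta$ is determined by the constraint and is linear in $b$. From $D_t\xi=-(\nabla U)^\top\xi$ and $\diver U=0$ we find that $\det(b_1,b_2,\xi)/|\xi|^2$ is constant along the curve for any two solutions $b_1,b_2$. That is, $|b_1\times b_2|/|\xi|$ is constant.

The map $\xi_0\mapsto\xi(T)$ along the curve has determinant $1$, so we can choose $\xi_0\ne0$ with $|\xi(T)|\le|\xi_0|$. Then $b(s)\mapsto b(T)$ does not increase area, so it does not increase the length of some nonzero vector. Since the flow preserves volume, we obtain a smooth solution $b\ne0$, supported in a thin tube, with $\|b(T)\|\le\frac32\|b(s)\|$.

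For small $\epsilon>0$ put
\[
q^\epsilon\coloneqq\epsilon\curl\Bigl(\frac{b\times\xi}{|\xi|^2}\sin\frac\varphi\epsilon\Bigr)=b\cos\frac\varphi\epsilon+O(\epsilon),\qquad\pi^\epsilon\coloneqq\epsilon\beta\sin\frac\varphi\epsilon.
\]
Both have compact support in $\Omega$, and $\p_tq^\epsilon-\BB^*(U)q^\epsilon-\nabla\pi^\epsilon=O(\epsilon)$. Take $v_0=q^\epsilon(s)$, test \eqref{Oseen} with $q^\epsilon$, and let $n\to\infty$. This gives $\|q^\epsilon(s)\|\le\frac12\|q^\epsilon(T)\|+O(\epsilon)$. Letting $\epsilon\to0$ we get $\|b(s)\|\le\frac34\|b(s)\|$, which is a contradiction.
\end{proof}

\section{Stabilization of the Navier--Stokes system}\label{S:nonlin}

In view of Section~\ref{S:inv}, we allow the target to solve the equations only up to an error $f$:
\begin{equation}\label{approx}
\p_t\hat u+\adv{\hat u}\hat u-\nu\Delta\hat u+\nabla\hat p+h=-f,\qquad\hat u|_\Gamma=\gamma.
\end{equation}

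\begin{theorem}\label{T:nonlin}
Let $\lambda$ be admissible. There are $c,C>0$ with the following property. Let $\nu\le\nu_0$, and let $T\in(0,+\infty]$ satisfy $A_T\coloneqq\sup_{0<t<T}\ex^{-\lambda t}<\infty$. Let $\hat u\in\WW_\nu(U,R)$ solve \eqref{approx} on $(0,T)$, and let $u_0=\hat u(0)+w_0+\Phi\kappa_0$, where $w_0\in V$ and
\[
\varrho\coloneqq\|w_0\|_\nu+|\kappa_0|+|f|_\FF\le c\,\nu^{3/2}/A_T.
\]
Then system \eqref{NS} with the feedback
\[
\zeta=\Phi\kappa|_\Gamma,\qquad\dot\kappa=\Lambda^2K(t)(u-\hat u-\Phi\kappa,\kappa),\qquad\kappa(0)=\kappa_0,
\]
has a unique solution on $(0,T)$ for which $u-\hat u$ is strong, and $|(u-\hat u,\kappa)|_\ZZ\le C\varrho$.
\end{theorem}

\begin{proof}
The pair $(v,\kappa)$, where $v=u-\hat u$, must solve \eqref{Oseen}--\eqref{loop} with $s=0$ and with right-hand side $f-\adv vv$. By Agmon's inequality $\|v\|_{L^\infty}^2\le C\|v\|_{H^1}\|v\|_{H^2}$, we have
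\[
\int_0^T\ex^{2\lambda t}\|v\|_{L^\infty}^2\,\ed t\le C\nu^{-2}|(v,\kappa)|_\ZZ^2.
\]
For a second pair $(v',\kappa')$, the function $\ex^{\lambda t}\|\nabla v'\|$ is bounded by $\nu^{-1/2}|(v',\kappa')|_\ZZ$ in $L^2(0,T)$ and by $\nu^{-1}|(v',\kappa')|_\ZZ$ in $L^\infty(0,T)$. Hence
\[
|\adv vv'|_\FF\le CA_T\,\nu^{-3/2}\,|(v,\kappa)|_\ZZ\,|(v',\kappa')|_\ZZ.
\]

Let $C_1$ be the constant in Theorem~\ref{T:feed}(ii). Consider the map that sends $(\bar v,\bar\kappa)$ to the solution of the linear closed loop with right-hand side $f-\adv{\bar v}\bar v$. If $c$ is small, it is a contraction of the ball of radius $2C_1\varrho$ for the norm $|\cdot|_\ZZ$. This gives existence and the estimate.

On a short interval of length $l$, Agmon's inequality bounds the $L^2_tL^\infty_x$-norm of $v$ by $C_\nu l^{1/4}$ times the $\ZZ$-norm on that interval. So Theorem~\ref{T:feed}(ii), applied to the difference of two solutions on successive short intervals, gives uniqueness.
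\end{proof}

Taking $f=0$ and $\kappa_0=0$, we obtain parts (a) and (b) of the Main Theorem. Part (c) consists of Theorems~\ref{T:dim} and~\ref{T:trap}.

\section{The inviscid limit}\label{S:inv}

In this section $T<\infty$ and $h=0$, and constants may depend on $T$ and on the given smooth data.

\subsection{Correcting the outer flow}
We regard $\overline\Omega$ as a subset of a large torus $\T^3$ and extend smooth fields smoothly to $\T^3$. The extensions need not be divergence free outside $\Omega$.

Let $Z$ and $F$ range over bounded subsets of $C^\infty([0,T]\times\T^3,\R^3)$. For small $\eta>0$ and all $\nu\in[0,1]$, the problem
\begin{equation}\label{torus}
\p_ty+\BB(Z)y+\adv yy-\nu\Delta y+\nabla p=\eta F,\qquad\diver y=0,\qquad y(0)=0,
\end{equation}
has a smooth solution on $[0,T]\times\T^3$, with $\|y\|_{C^k}\le C_k\eta$ for every $k$. This follows from the usual energy method \cite[Chapter~3]{MB}. Indeed, the estimate
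\[
\tfrac{\ed}{\ed t}\|y\|_{H^k}\le C_k(1+\|y\|_{H^3})\|y\|_{H^k}+C_k\eta,\qquad k\ge3,
\]
is uniform in $\nu$ and does not require $\diver Z=0$.

\subsection{Suction layers of arbitrary amplitude}

\begin{theorem}\label{T:suction}
Let $U$ be a smooth solution of the Euler equations in $[0,T]\times\overline\Omega$, without boundary condition. Let $b$ be a smooth tangent field on $[0,T]\times\Gamma$ whose support lies in $\{t>0,\ U\cdot\nnn>0\}$. For small $\nu$, the unforced Navier--Stokes equations have a strong solution $u$ on $[0,T]$ with $u(0)=U(0)$ and
\[
\bigl\|u|_\Gamma-U|_\Gamma-b\bigr\|_{W^{1,\infty}((0,T)\times\Gamma)}\le C\nu,\qquad\sup_{[0,T]}\|u-U\|\le C\nu^{1/2},
\]
\[
\lim_{\nu\to0}\nu\int_0^T\|\nabla u\|^2\,\ed t=\frac12\int_0^T\!\!\int_\Gamma(U\cdot\nnn)|b|^2.
\]
\end{theorem}

\begin{proof}
\step1{an approximate solution}
Solve \eqref{torus} with $Z=U$ and $\eta F=\nu\Delta U$. Then $U^\nu\coloneqq U+y$ solves the unforced Navier--Stokes equations in $\Omega$, with $U^\nu(0)=U(0)$, and $U^\nu-U=O(\nu)$ in every $C^k$.

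Near $\Gamma$ put $\mmm\coloneqq\nabla d$ and $a\coloneqq-U^\nu\cdot\mmm$. Extend $b$ smoothly into $\Omega$ so that $b\cdot\mmm=0$. We can arrange that the extension is supported in a compact set $\Sigma\subset\{t>0\}$ near which $d$ is smooth and $a$ is bounded below by a positive constant, for all small $\nu$.

Let $\PP$ be the class of profiles $F(t,x,z)$, $z\ge0$, which may depend on $\nu$, are smooth, vanish for $(t,x)\notin\Sigma$, and decay rapidly in $z$ with all derivatives, uniformly in $\nu$. Profiles are evaluated at $z=d(x)/\nu$, so that $\nabla$ acts as $\nabla_x+\nu^{-1}\mmm\p_z$. For $F\in\PP$ with $F\cdot\mmm=0$, put
\[
\mathcal TF\coloneqq F+\nu\curl_x\Bigl(\mmm\times\int_z^\infty F\,\ed z'\Bigr).
\]
After evaluation this is the curl of $\nu\,\mmm\times\int_z^\infty F\,\ed z'$, so it is divergence free. Moreover $\nu^{-1}\mmm\cdot\mathcal TF\in\PP$.

Insert $\hat u\coloneqq U^\nu+\mathcal TF$ into the momentum equation, and add a scalar profile $P\in\PP$ to the pressure. The residual has the form
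\begin{equation}\label{resid}
\nu^{-1}\bigl(-\p_z^2F-a\p_zF+\mmm\,\p_zP\bigr)+\mathcal N(F,P),
\end{equation}
where $\mathcal N$ is a sum of linear and bilinear maps that preserve $\PP$. Indeed, the only quadratic term with a factor $\nu^{-1}$ is $(\nu^{-1}\mmm\cdot\mathcal TF)\,\p_z\mathcal TF$, and the linear terms with a factor $\nu^{-1}$ that are not displayed act on $\mathcal TF-F\in\nu\PP$.

Start from $F=\ex^{-az}b$ and $P=0$, for which \eqref{resid} lies in $\PP$. Suppose that the residual is $\nu^jr$ with $r\in\PP$, and put $r_\tau\coloneqq r-(r\cdot\mmm)\mmm$. Add $\nu^{j+1}(F',P')$ to $(F,P)$, where
\[
F'\coloneqq-\int_0^z\ex^{-a(z-z')}\int_{z'}^\infty r_\tau\,\ed z''\,\ed z',\qquad P'\coloneqq\int_z^\infty r\cdot\mmm\,\ed z'.
\]
These profiles lie in $\PP$, with $F'\cdot\mmm=0$ and $-\p_z^2F'-a\p_zF'+\mmm\,\p_zP'=-r$. So the new residual lies in $\nu^{j+1}\PP$.

After four corrections we have a smooth $\hat u$ that solves \eqref{approx} with $|f|\le C\nu^4$ and $\hat u(0)=U(0)$, and
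\begin{equation}\label{shape}
\hat u-U^\nu-\ex^{-az}b\in\nu\PP.
\end{equation}
In particular \eqref{class} holds on $[0,T]$ with some $R$ independent of $\nu$, and $\hat u|_\Gamma=U|_\Gamma+b+O(\nu)$ in $C^1([0,T]\times\Gamma)$.

\step2{feedback}
Extend $U$ beyond $T$ to an outer flow, using a linear extension operator in time, and put $\hat u=U$ for $t>T$. Apply Theorem~\ref{T:nonlin} on $(0,T)$ with $\lambda=-\mu-1$ and $(w_0,\kappa_0)=0$. For small $\nu$ we obtain an exact solution $u$ with $|(u-\hat u,\kappa)|_\ZZ\le C\nu^4$.

Then $|\kappa|\le C\nu^4$ and, by the feedback rule, $|\dot\kappa|\le C\nu^3$. So the Lipschitz norm of $\Phi\kappa$ in $(t,x)$ is at most $C\nu^{3/2}$, which gives the boundary estimate. The other two assertions follow from \eqref{shape} and from $\int_0^\infty a^2\ex^{-2az}\,\ed z=a/2$.
\end{proof}

\begin{remark}
A stationary potential flow $U$ without stagnation points in $\overline\Omega$ flushes $\Omega$ and solves the unforced Navier--Stokes equations. Take $U^\nu=U$ in Step~1, and any smooth time-independent tangent field $b$ supported in $\{U\cdot\nnn>0\}$. For any $N$ we get stationary solutions of \eqref{NS} with $h=O(\nu^N)$ and with a layer of amplitude $|b|$. Part (a) of the Main Theorem applies to them.
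\end{remark}

\subsection{Proof of Theorem~\ref{T:inviscid}}
In a closed vessel, the fluid removed by suction must be injected again, and Theorem~\ref{T:suction} allows no layer where this happens. We therefore inject it where the Euler flow is almost at rest.

\step1{stagnation points}
The flow of $u^E$ maps $\Gamma$ onto itself, and $u_0|_\Gamma=0$. By Kelvin's theorem, the circulation of $u^E(t)$ along every closed curve in $\Gamma$ vanishes. Thus $u^E(t)|_\Gamma$ is the surface gradient of a function. It vanishes at a maximum point of that function, for every $t\in[0,T]$.

\step2{an Euler flow with weak suction}
Fix a smooth $\chi\colon\R^3\to[0,1]$, equal to $1$ in $B_1$ and to $0$ outside $B_2$. For $\delta\in(0,1)$ define, on $[0,T]\times\Gamma$,
\[
\beta\coloneqq\chi(4u^E/\delta),\qquad g\coloneqq1-\frac{|\Gamma|\,\beta}{\int_\Gamma\beta}.
\]
By Step~1 the denominator is positive, so $g$ is smooth. It has zero mean on $\Gamma$, vanishes for $t$ near $0$, and equals $1$ where $|u^E|\ge\delta/2$.

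Let $w$ be the smooth solution in $[0,T]\times\overline\Omega$ of
\[
\p_tw+\BB(u^E)w+\nabla p=0,\qquad\diver w=0,\qquad w\cdot\nnn|_\Gamma=g,\qquad w(0)=0.
\]
To obtain it, subtract the gradient of the harmonic function with Neumann datum $g$. The remaining linear problem in $H$ is solvable in every $H^k$, because $u^E$ is tangent to $\Gamma$ and $(1-\Pi)\adv{u^E}$ is bounded from $H\cap H^k$ to $H^k$ for $k\ge3$; see \cite{Tem}.

Now solve \eqref{torus} with $\nu=0$, $Z=u^E+\epsilon w$ and $\eta F=-\epsilon^2\adv ww$. Then $U\coloneqq u^E+\epsilon w+y$ solves the Euler equations in $\Omega$, with $U(0)=u_0$ and $U\cdot\nnn=\epsilon g+O(\epsilon^2)$ on $\Gamma$. Fix $\epsilon=\epsilon(\delta)>0$ so small that
\[
\|U-u^E\|_{C^1([0,T]\times\overline\Omega)}\le\delta,\qquad U\cdot\nnn>0\quad\text{on }\{|u^E|\ge\delta/2\}\subset[0,T]\times\Gamma.
\]

\step3{conclusion}
Put $b\coloneqq(\chi(u^E/\delta)-1)u^E|_\Gamma$. This field is tangent and supported in $\{|u^E|\ge\delta\}$, so Theorem~\ref{T:suction} applies. For all $\nu$ below a threshold depending on $\delta$, it gives a solution $u$ with $u(0)=u_0$ and
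\[
u|_\Gamma=\chi(u^E/\delta)u^E+(U-u^E)+O(\nu)\quad\text{in }W^{1,\infty}((0,T)\times\Gamma).
\]
The map $\xi\mapsto\chi(\xi/\delta)\xi$ is bounded by $2\delta$, and its Lipschitz constant does not depend on $\delta$. Also $|U\cdot\nnn|\le\delta$ on $\Gamma$. After lowering the threshold, we therefore have
\[
\|u|_\Gamma\|_{W^{1,\infty}}\le C,\qquad\|u|_\Gamma\|_{L^\infty}+\sup_{[0,T]}\|u-u^E\|+\nu\int_0^T\|\nabla u\|^2\,\ed t\le C\delta,
\]
where $C$ depends only on $\Omega$, $T$ and $u^E$.

Let $\delta=\delta(\nu)$ tend to zero so slowly that $\nu$ stays below the threshold. Put $u^\nu\coloneqq u$ and $\zeta^\nu\coloneqq u|_\Gamma$. Convergence of $\zeta^\nu$ in $C^\alpha$ follows by interpolation.\qed

\appendix
\section{Proofs of the uniqueness lemmas}

\subsection{Carleman estimates}
We use two known local estimates. Let $\psi$ be smooth near a compact set $\mathcal C\subset\R\times\R^3$, with $\nabla_x\psi\ne0$ on $\mathcal C$. For a large fixed $\beta$, put
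\[
\|y\|_\tau^2\coloneqq\iint|y|^2\exp(2\tau\ex^{\beta\psi})\,\ed x\,\ed t.
\]
Then, for all large $\tau$ and for functions supported in $\mathcal C$ for which the terms are finite,
\begin{align}
\tau^3\|y\|_\tau^2+\tau\|\nabla y\|_\tau^2&\le C\|\p_ty+\Delta y\|_\tau^2,\label{C1}\\
\tau^3\|y\|_\tau^2+\tau\|\nabla y\|_\tau^2&\le C\bigl(\|f_0\|_\tau^2+\tau^2\|f_1\|_\tau^2\bigr)\quad\text{if }\Delta y=f_0+\diver f_1.\label{C2}
\end{align}
For \eqref{C1} see \cite[Section~3]{Yam}. Estimate \eqref{C2} is the elliptic estimate with a source in $H^{-1}$ from \cite{FL,IP}, applied at each time and then integrated.

\subsection{Proof of Lemma~\ref{L:ucS}}
Since $D$ is connected, it suffices to prove the following. If $q$ and $\xi$ vanish for $|x-x_0|<r$, and $x_0+\overline{B_{3r}}\subset D$, then they vanish for $|x-x_0|<2r$.

Fix $t_0\in(0,1)$ and put $\psi\coloneqq9r^2-|x-x_0|^2-A(t-t_0)^2$. For large $A$, the set $\mathcal C\coloneqq\{\psi\ge0,\ |x-x_0|\ge r/2\}$ is compact in $(0,1)\times D$. Let $\chi$ be a smooth function of $\psi$, equal to $0$ for $\psi\le r^2$ and to $1$ for $\psi\ge2r^2$.

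Apply \eqref{C1} to $\chi\xi$, apply \eqref{C2} with $f_1=0$ to $\chi q$, and add the results. By \eqref{ineqS}, for large $\tau$ all terms on the right are absorbed, except for terms supported in $\{\psi\le2r^2\}$. Hence
\[
\|\chi q\|_\tau^2+\|\chi\xi\|_\tau^2\le C\exp\bigl(2\tau\ex^{2\beta r^2}\bigr).
\]
Letting $\tau\to\infty$, we see that $q$ and $\xi$ vanish in $\{\psi>2r^2\}$. This set is a neighbourhood of $\{t_0\}\times(x_0+B_{2r})$, and $t_0$ is arbitrary.\qed

\subsection{Proof of Lemma~\ref{L:ucE}}
Put $D_t\coloneqq\p_t+\adv{\bar U}$.

\step1{local uniqueness}
Let $\psi_0$ be smooth near a point $z_*=(t_*,x_*)$, with $\psi_0=0$, $\nabla_x\psi_0\ne0$ and $D_t\psi_0\ne0$ at $z_*$. We claim that if $q$ and $\pi$ vanish in $\{\psi_0>0\}$ near $z_*$, then they vanish in a neighbourhood of $z_*$.

Put $\psi\coloneqq\psi_0-|(t,x)-z_*|^2$. Let $\chi$ be a cutoff, equal to $1$ near $z_*$ and supported in a small closed ball on which $\nabla_x\psi$ and $D_t\psi$ do not vanish. Integration by parts, justified by mollification, gives $\tau\|\chi q\|_\tau\le C\|D_t(\chi q)\|_\tau$ for large $\tau$.

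All terms containing derivatives of $\chi$ are supported in $\{\psi\le-\epsilon\}$ for some $\epsilon>0$. So their squared norms are at most $Ce_\tau$, where $e_\tau\coloneqq\exp(2\tau\ex^{-\beta\epsilon})$. The transport inequality and \eqref{C2} now give
\[
\tau^2\|\chi q\|_\tau^2\le C\|\nabla(\chi\pi)\|_\tau^2+Ce_\tau,\qquad\|\nabla(\chi\pi)\|_\tau^2+\|\chi\pi\|_\tau^2\le C\tau\|\chi q\|_\tau^2+Ce_\tau.
\]
For large $\tau$ it follows that $\|\chi q\|_\tau^2+\|\chi\pi\|_\tau^2\le Ce_\tau$. Letting $\tau\to\infty$ proves the claim.

\step2{the support contains a particle path}
The argument is in the spirit of Bony's use of exterior normals \cite{Bony}. Let $Y(t,x)$ be the Lagrangian label with respect to a fixed time in $I$. Thus $D_tY=0$, each $Y(t,\cdot)$ is a diffeomorphism of $\R^3$, and $Y(t,x)-x$ is bounded. Let $S\subset I\times\overline\Omega$ be the support of $(q,\nabla\pi)$, and put
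\[
S_t\coloneqq\{Y(t,x)\mid(t,x)\in S\}.
\]
For a unit vector $e$, let $H_e(t)\coloneqq\max_{y\in S_t}e\cdot y$, with the value $-\infty$ if $S_t$ is empty. This function is upper semicontinuous and bounded above. We show that it is constant.

Suppose that $H_e(t_1)>H_e(t_2)$, where $t_1<t_2$; the other order is symmetric. Take $t_0\in I$ with $t_0<t_1$. Choose a smooth function $r$ on $[t_0,t_2]$ such that
\[
r'<0,\qquad r(t_0)>\sup H_e,\qquad r(t_1)=H_e(t_1),\qquad r(t_2)>H_e(t_2).
\]
Then $H_e-r$ attains its maximum $c\ge0$ on $[t_0,t_2]$ at an interior point $t_*$. The function
\[
\psi_0(t,x)\coloneqq e\cdot Y(t,x)-r(t)-c
\]
is nonpositive on $S$ for $t\in(t_0,t_2)$, and it vanishes at some point $(t_*,x_*)\in S$. Moreover $\nabla_x\psi_0\ne0$ and $D_t\psi_0=-r'\ne0$.

For each such $t$, the set $\{x\mid\psi_0(t,x)>0\}$ is connected and has infinite measure. Since $\nabla\pi$ vanishes there and $\pi$ is square integrable, $\pi$ vanishes there as well. Step~1 now gives $(t_*,x_*)\notin S$, which is a contradiction.

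So every $H_e$ is constant. If $S$ is nonempty, all the compact sets $S_t$ therefore have the same nonempty convex hull. An extreme point of this hull belongs to every $S_t$. It is the label of a particle that stays in $\overline\Omega$ throughout $I$, contrary to the hypothesis. Hence $S$ is empty.\qed

\end{document}
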